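# Sharp Generalization Limits of Zeroth-order and Clipped Stochastic Gradient Descent Ascent

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order smoothing and gradient clipping are two standard sources of bias in stochastic gradient descent ascent (SGDA). We show that both can cause overfitting on smooth convex-concave problems, and we determine when. Let $n$ be the sample size and let $H=\eta T$ be the step size times the number of iterations.

For Zeroth-order SGDA with radius $\mu$, smoothing adds only $O(\mu^2)$ to the training gap. In the worst case it adds $\mu^2H$ to the weak primal-dual risk and $\mu\sqrt H$ to the strong one, until these reach a constant. For small $\mu$ and the best horizon, the two risks are $\Theta(n^{-1/2}+\mu)$ and $\Theta(n^{-1/2}+\mu^{2/3})$. For Clipped-SGDA we prove a phase transition at the clipping level $\tau\asymp\sqrt{H/\log n}$. Above this level the method is stable. Below it the population risk can be a constant in dimension $O(n)$, although the training gap is $O(1/\tau)$.

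The lower bounds apply to the unmodified algorithms, run for at least a logarithmic number of passes. They disprove a recent claim that Zeroth-order SGDA is stable for every radius. The cause is a disagreement between the biases of the two players, and we give variants with the same order of bias that do not overfit.

## 1 Introduction

In minimax learning, two players optimize opposite sides of an objective that is known only through a sample. For smooth convex-concave losses, SGDA may reuse this sample for many passes and still attain the optimal population risk. The reason is that the gradient field of every example is monotone, which makes the algorithm stable [9, 18].

In practice each player often replaces its gradient by a biased estimate. We study two cases.

**Zeroth-order SGDA** uses function values only. Each player perturbs its own variable within a radius $\mu$ and forms finite differences.

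**Clipped-SGDA** limits the influence of single examples. Each player shortens its own gradient to length at most $\tau$.

Zeng, Lei and Ying [28] initiated the generalization analysis of these methods. Their framework lets each player follow its own surrogate loss. They conclude that Zeroth-order SGDA is as stable as SGDA for every $\mu$, and that the same holds for Clipped-SGDA when $\tau\gtrsim\sqrt H$. Their results are upper bounds, so they do not show whether bias can harm generalization at all. Moreover, two players with different surrogates no longer play a zero-sum game, and monotonicity may be lost. We therefore ask:

*Can a bias that is harmless for optimization destroy generalization, and at what level does this happen?*

We answer this question for both algorithms.

- **Exact rates for Zeroth-order SGDA.** We prove matching upper and lower bounds on the weak and strong primal-dual risks. At $H=\sqrt n$, a training gap of order $n^{-1/2}$ needs only $\mu\lesssim n^{-1/4}$. The same weak risk is guaranteed exactly when $\mu\lesssim n^{-1/2}$, and the same strong risk exactly when $\mu\lesssim n^{-3/4}$.
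- **A phase transition for Clipped-SGDA.** We locate the critical clipping level up to a constant factor. At $H=\sqrt n$ it is $n^{1/4}/\sqrt{\log n}$, and across it the worst-case risk jumps from $\tilde O(n^{-1/4})$ to $\Theta(1)$.
- **A corrected framework and two repairs.** The general stability theorem of [28] fails when the two surrogates differ. We give a replacement that also controls the strong risk. It shows that a small change to either estimator removes the overfitting.

## 2 Related Work

**Stability and Generalization.** Stability analysis goes back to [5] and was applied to SGD in [13]. Its minimax versions include [9, 18]. The need for measures stronger than the weak primal-dual risk is discussed in [3, 22]. Our upper bounds use these methods, the regret analysis of [20], and the link between stability and gradients from [17].

Lower bounds in convex learning start from bad empirical minimizers [10, 23]. Later work steers gradient methods to bad points [1], often by storing the sample in the iterate [15, 26]. We borrow the codeword test of [10]. From Burla and Livni [7] we borrow the idea of a convex link that turns a stored sample into a codeword. These constructions use nonsmooth losses. On smooth losses the link supplies only a polynomially small push, and our main step is to make the algorithm's own bias amplify it. Exponential instability on smooth convex losses is also known for accelerated gradient descent [2].

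**Biased Stochastic Gradient Methods.** Optimization guarantees are available for zeroth-order methods [4, 11, 24] and for clipping [12, 14]. It is known that a clipped gradient field need not come from a convex loss [25]. Stability upper bounds for biased minimization methods appear in [8, 19, 21, 27], and the closest work is their minimax extension [28]. We know of no earlier population lower bound for either minimax algorithm that exceeds its optimization error and the usual statistical error.

## 3 Problem Formulation

Let $B_r$ be the Euclidean ball of radius $r$ in $\mathbb R^d$, where $d\ge2$. Write $x=(w,v)\in\mathcal X=B_1\times B_1$. Given a loss $f(x;z)$ and an i.i.d. sample $S=(z_1,\dots,z_n)$ with $n\ge2$, put
$$F=\mathbb E_zf(\cdot;z),\qquad F_S=\frac1n\sum_{i=1}^n f(\cdot;z_i),\qquad V(x;z)=(\nabla_wf,-\nabla_vf)(x;z).$$
We use the smoothness and second moment setting of [28], with all scales set to one. The symbols $c,C$ and the constants in $\lesssim,\asymp$ are universal and positive.

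**Assumption 1.** Every $f(\cdot;z)$ is convex-concave on $\mathbb R^d\times\mathbb R^d$ and has a 1-Lipschitz gradient.

**Assumption 2.** We have $\|\nabla f(x;z)\|\le G(z)$ on $B_2\times B_2$, where $\mathbb EG(z)^2\le1$.

A *problem* is a loss and a distribution that satisfy both assumptions.

**Definition 1 (Primal-dual risks).** For a random output $(\bar w,\bar v)$, the weak and strong risks are
$$\Delta^w=\max_{v\in B_1}\mathbb EF(\bar w,v)-\min_{w\in B_1}\mathbb EF(w,\bar v),\qquad \Delta^s=\mathbb E\Big[\max_{v\in B_1}F(\bar w,v)-\min_{w\in B_1}F(w,\bar v)\Big].$$
The training gap $\Delta_S^s$ is $\Delta^s$ with $F_S$ in place of $F$. We always have $0\le\Delta^w\le\Delta^s\le3$.

**Definition 2 (Stability).** Let $X$ be an output computed from $S$. Let $X^{(i)}$ be computed with the same internal randomness after $z_i$ is replaced by an independent copy $z_i'$. We call $X$ *$\epsilon$-stable* if $\frac1n\sum_i\mathbb E\|X-X^{(i)}\|^2\le\epsilon^2$.

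**Definition 3 (Biased SGDA).** Start at $x_1=0$ and iterate
$$x_{t+1}=\mathrm{Proj}_{\mathcal X}\big(x_t-\eta\, g(x_t;z_{i_t},\omega_t)\big).$$
The indices $i_t$ are independent and uniform on $[n]$, and the $\omega_t$ are independent random seeds. The output is $\bar x=\frac1T\sum_{t=1}^Tx_t$. The *horizon* is $H=\eta T$, and we assume $H\ge1$.

## 4 Stability & Generalization of Biased SGDA

### 4.1 Connecting Stability and Generalization

The first part of the next lemma is a mean-square form of the argument in [6, 17]. The second part applies to unstable outputs that stay near a stable one.

**Lemma 1.** Let $X\in\mathcal X$ be $\epsilon$-stable.

(a) If $\varphi(\cdot;z)$ is vector-valued, 1-Lipschitz and bounded by $G(z)$ on $\mathcal X$, then
$$\Big(\mathbb E\Big\|\frac1n\sum_i\varphi(X;z_i)-\mathbb E_z\varphi(X;z)\Big\|^2\Big)^{1/2}\le n^{-1/2}+4\epsilon .$$

(b) Any output $X'\in\mathcal X$ with $\mathbb E\|X'-X\|^2\le r^2$ satisfies
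$$\Delta^w(X')\lesssim\Delta^s_S(X')+n^{-1/2}+\epsilon+r^2.$$

### 4.2 Biased SGDA: Convex-Concave Case

Write $\bar g(x;z)=\mathbb E_\omega g(x;z,\omega)$. We consider the following conditions for all $x,x'\in\mathcal X$ and all $z$:
$$\|\bar g(x;z)\|\le2G(z),\quad \mathbb E_\omega\|g(x;z)\|^2\le AG(z)^2,\quad \mathbb E_\omega\|g(x;z)-g(x';z)\|^2\le A\|x-x'\|^2,\tag{4.1}$$
$$\langle\bar g(x;z)-\bar g(x';z),x-x'\rangle\ge-\rho(z)\|x-x'\|^2,\qquad 0\le\rho(z)\le1.\tag{4.2}$$
They separate two features of a bias. Its *size* is $\beta=\mathbb E_z\sup_{x\in\mathcal X}\|\bar g(x;z)-V(x;z)\|$, and its *expansion rate* is $\bar\rho=\mathbb E\rho(z)$.

**Theorem 2.** Assume (4.1), (4.2), $A\eta^2T\le4$ and $H\le n$. Then every $x_t$ with $t\le T$, and also $\bar x$, is $\epsilon$-stable with
$$\epsilon= Ce^{4\bar\rho H}\big(n^{-1/2}+H/n\big).$$
Moreover, $\Delta_S^s\lesssim1/H+\beta$ and $\Delta^s\lesssim1/H+\beta+\epsilon$.

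**Remark 1.** Theorem 2 of [28] has no exponential factor when $\bar g=(\nabla_w\tilde f_1,-\nabla_v\tilde f_2)$ for two convex-concave surrogates. Its proof treats this field as monotone, which is valid when $\tilde f_1=\tilde f_2$. For $\tilde f_1=-wv$ and $\tilde f_2=wv$, however, the field is $-(v,w)$, and the iteration expands along the diagonal. Section 5 shows that smoothing and clipping create such an expansion from a single convex-concave loss.

## 5 Applications

For SGDA we have $\beta=\bar\rho=0$, so Theorem 2 gives the optimal risk $n^{-1/2}$ at $H=\sqrt n$. Table 1 compares the biased methods at this horizon.

*Table 1: Worst-case behavior at $H=\sqrt n$, with $\tau_*=n^{1/4}/\sqrt{\log n}$. The lower bounds hold for $T\ge Cn\log n$.*

| Algorithm | Training gap | Weak risk | Strong risk |
|---|---|---|---|
| Zeroth-order, $\mu\le n^{-1/4}$ | $O(n^{-1/2})$ | $\Theta(n^{-1/2}+\mu^2n^{1/2})$ | $\Theta(n^{-1/2}+\mu n^{1/4})$ |
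| Shared smoothing, $\mu\le n^{-1/4}$ | $O(n^{-1/2})$ | $\Theta(n^{-1/2})$ | $\Theta(n^{-1/2})$ |
| Clipped, $1\le\tau\le c\tau_*$ | $O(1/\tau)$ | $\Theta(1)$ | $\Theta(1)$ |
| Clipped, $4\tau_*\le\tau\le\sqrt n$ | $O(1/\tau)$ | $O(1/\tau)$ | $O(1/\tau)$ |
| Frozen clipping, $1\le\tau\le\sqrt n$ | $O(1/\tau)$ | $O(1/\tau)$ | $O(1/\tau)$ |

### 5.1 Zeroth-order SGDA

Let $0<\mu\le1$, and let $u_1,\dots,u_K$ be independent and uniform on the unit sphere. For a function $\phi$ on $\mathbb R^d$, define
$$Z[\phi](w)=\frac d{2\mu K}\sum_{l=1}^K\big(\phi(w+\mu u_l)-\phi(w-\mu u_l)\big)u_l .$$
As in [28], Zeroth-order SGDA uses
$$g=\big(Z[f(\cdot,v;z)](w),\,-Z[f(w,\cdot;z)](v)\big),$$
with independent directions for the two players. We call $(\eta,T,K)$ *admissible* if $\eta^2T(1+d/K)\le1$. The step size condition of [28] implies this.

We also consider *shared smoothing*, which uses the same number of function values:
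$$g^\circ=\big(Z[f(\cdot,v+\mu\zeta_2;z)](w),\,-Z[f(w+\mu\zeta_1,\cdot;z)](v)\big).$$
Here $\zeta_1,\zeta_2$ are independent and uniform on $B_1$. Perturbing both variables is a familiar device in gradient-free optimization; see, for example, [4].

**Theorem 3 (Upper bounds).** For admissible parameters, the output of Zeroth-order SGDA is $C(n^{-1/2}+H/n+\mu\sqrt H)$-stable, and
$$\Delta_S^s\lesssim\frac1H+\mu^2,\qquad\Delta^w\lesssim\frac1H+\frac Hn+\mu^2H,\qquad\Delta^s\lesssim\frac1H+\frac Hn+\mu\sqrt H .$$
With shared smoothing, the output is $C(n^{-1/2}+H/n)$-stable and $\Delta^s\lesssim1/H+H/n+\mu^2$.

The terms $\mu^2H$ and $\mu\sqrt H$ cannot be improved.

**Theorem 4 (Smoothing causes overfitting).** Let $H\ge C\log n$ and $0<\mu\le1$. For all $d\ge d_0(n,H,\mu)$ there is a problem with $G\equiv1$ and the following property. For every admissible $(\eta,T,K)$ with $\eta T=H$ and $T\ge Cn\log n$, Zeroth-order SGDA has
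$$\Delta^w\gtrsim\min\{1,\mu^2H\},\qquad\Delta^s\gtrsim\min\{1,\mu\sqrt H\}.$$
Its output is $\epsilon$-stable only if $\epsilon\gtrsim\min\{1,\mu\sqrt H\}$.

Let $\mathcal R^w(H)$ and $\mathcal R^s(H)$ be the suprema of the two risks over dimensions, problems and admissible parameters with horizon $H$.

**Corollary 5 (Exact rates).** If $C\log n\le H\le\sqrt n$, then
$$\mathcal R^w(H)\asymp\min\{1,H^{-1}+\mu^2H\},\qquad\mathcal R^s(H)\asymp\min\{1,H^{-1}+\mu\sqrt H\}.$$
If $\mu\le(\log n)^{-3/2}$, then
$$\inf_{H\ge1}\mathcal R^w(H)\asymp n^{-1/2}+\mu,\qquad\inf_{H\ge1}\mathcal R^s(H)\asymp n^{-1/2}+\mu^{2/3}.$$
In large dimension, the lower bounds hold for each admissible choice with $T\ge Cn\log n$.

**Remark 2 (Comparison).** Theorem 5 of [28] claims stability $O(n^{-1/2}+H/n)$ for every $\mu$. At $H=\sqrt n$ and $\mu=n^{-1/2}$, the true worst-case value is $\Theta(n^{-1/4})$. This disproves that theorem and the general theorem from which it is derived.

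Their weak risk bound $O(1/H+H/n+\mu)$ also fails in general. At $H=\sqrt n$ and $\mu=n^{-1/4}$, the weak risk can be constant while the training gap is $O(n^{-1/2})$. On the other hand, Theorem 3 proves their bound whenever $\mu H\lesssim1$, which covers their recommended tuning.

**Remark 3 (Mechanism).** In high dimension, a random perturbation barely moves any fixed set of coordinates, but it moves the remaining block by almost exactly $\mu$. A smooth loss can read the norm of this block and so tell which player is asking. It can then show the two players losses that differ by order $\mu^2$. Over the horizon $H$, this disagreement produces a squared displacement of order $\mu^2H$.

### 5.2 Clipped-SGDA

Let $\mathrm{clip}(y)=y\min\{1,\tau/\|y\|\}$. As in [28], Clipped-SGDA uses
$$g=(\mathrm{clip}(\nabla_wf),-\mathrm{clip}(\nabla_vf)).$$
We also consider *frozen clipping*, which uses $g=\min\{1,\tau/\|V(0;z)\|\}\,V(x;z)$. By smoothness, this estimator has norm at most $\tau+\sqrt2$ on $\mathcal X$.

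**Theorem 6 (Upper bounds).** Let $\eta^2T\le1$ and $H\le n$. The output of Clipped-SGDA is $\epsilon$-stable with $\epsilon=Ce^{4H/\tau^2}(n^{-1/2}+H/n)$, and
$$\Delta_S^s\lesssim\frac1H+\frac1\tau,\qquad\Delta^s\lesssim\frac1H+\frac1\tau+\epsilon .$$
Frozen clipping satisfies the same bounds without the exponential factor.

**Theorem 7 (Clipping causes overfitting).** Let $\eta^2T\le1$, $H\le n$ and $T\ge Cn\log n$. If
$$1\le\tau^2\le cH/\log n,$$
then there is a problem in dimension $d\le Cn$ on which Clipped-SGDA has $\Delta^w\ge c$.

**Remark 4 (Phase transition).** Let $H\le\sqrt n$. If $\tau^2\ge16H/\log n$, Theorem 6 gives stability $O(n^{-1/4})$. Lowering $\tau$ by a constant factor, as long as $\tau\ge1$, leads to Theorem 7. So the condition $\tau\gtrsim\sqrt H$ of [28] is necessary up to a factor $\sqrt{\log n}$.

The clipping theorem of [28] assumes a deterministic bound on the empirical second moment of the gradients. If that bound holds for all samples, it bounds every individual gradient. Theorem 6 allows unbounded $G(z)$.

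## 6 Future work

Our lower bounds need $T\ge Cn\log n$, so that every training example is seen early. The case of a constant number of passes remains open; for minimization, a single epoch is known to behave differently [15]. Theorem 4 uses a dimension exponential in $n$, and we have not determined the rates in polynomial dimension. It would also be interesting to find the corresponding thresholds for compressed gradients.

## A Proof

### A.1 Proof on Connecting Stability and Generalization

**Proof of Lemma 1.** (a) The centered function $\tilde\varphi=\varphi-\mathbb E_z\varphi$ is 2-Lipschitz. Put $Y_i=\mathbb E_{z_i'}\tilde\varphi(X^{(i)};z_i)$. The difference between $\frac1n\sum_i\tilde\varphi(X;z_i)$ and $\frac1n\sum_iY_i$ has $L_2$ norm at most $2\epsilon$.

The operators $D_j=I-\mathbb E_{z_j}$ are commuting orthogonal projections in $L_2$. Since $X^{(i)}$ is independent of $z_i$, we have $D_iY_i=Y_i$ and $\mathbb E\|Y_i\|^2\le1$. For $i\ne j$ it follows that
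$$\mathbb E\langle Y_i,Y_j\rangle=\mathbb E\langle D_jY_i,D_iY_j\rangle.$$
Resampling $z_j$ and using Jensen's inequality gives $\mathbb E\|D_jY_i\|^2\le4\mathbb E\|X-X^{(j)}\|^2$. Hence $\mathbb E\|\frac1n\sum_iY_i\|^2\le1/n+4\epsilon^2$, which proves (a).

(b) We may assume $r\le3$. Let $w,w'$ be the primal parts of $X,X'$. Fix $v_0\in B_1$ and put $\Phi=F(\cdot,v_0)-F_S(\cdot,v_0)$. By symmetry and Cauchy–Schwarz,
$$\mathbb E\Phi(w)=\frac1n\sum_i\mathbb E\big[f(w^{(i)},v_0;z_i)-f(w,v_0;z_i)\big]\le\epsilon .$$
The function $\Phi$ is 2-smooth, and part (a) bounds $\nabla\Phi(w)$. Therefore
$$\mathbb E\Phi(w')\le\epsilon+r(n^{-1/2}+4\epsilon)+r^2.$$
The dual side is symmetric. Adding the two bounds and maximizing over the fixed comparators proves (b). ∎

### A.2 Proofs on General Stability Bounds

**Proof of Theorem 2.** Condition on $S$ and $z_i'$, and write
$$\delta_t=\mathbb E\|x_t-x_t^{(i)}\|^2,\qquad G_i=G(z_i)+G(z_i'),\qquad\rho_i=\frac1n\sum_{j\ne i}\rho(z_j).$$
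Projection is nonexpansive. Separating the cases $i_t\ne i$ and $i_t=i$ gives
$$\delta_{t+1}\le(1+A\eta^2+2\eta\rho_i)\delta_t+\frac{4\eta G_i}n\sqrt{\delta_t}+\frac{A\eta^2G_i^2}n .$$
The middle term is at most $\delta_t/T+4\eta^2TG_i^2/n^2$. Thus $\delta_t\lesssim e^{2H\rho_i}G_i^2(H^2/n^2+1/n)$. The variables $\rho_i$ and $G_i$ are independent. Since $H\le n$,
$$\mathbb Ee^{2H\rho_i}\le\exp\big(n(e^{2H/n}-1)\bar\rho\big)\le e^{7\bar\rho H}.$$
This proves stability of the iterates, and stability of $\bar x$ follows by convexity.

Let $\bar g_S=\frac1n\sum_i\bar g(\cdot;z_i)$, and let $g_t$ be the estimator used at step $t$. For all $x'\in\mathcal X$, telescoping gives
$$\sum_t\langle g_t,x_t-x'\rangle\le\frac1\eta+\frac\eta2\sum_t\|g_t\|^2.$$
The martingale differences $g_t-\bar g_S(x_t)$ have zero expected inner product with $x_t$, and their sum has $L_2$ norm at most $\sqrt{AT}$. Hence, using only (4.1) and $A\eta^2T\le4$,
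$$\mathbb E\max_{x'\in\mathcal X}\frac1T\sum_t\langle\bar g_S(x_t),x_t-x'\rangle\le\frac1H+\frac{A\eta}2+\sqrt{\frac{2A}T}\le\frac6H.\tag{A.1}$$
By convexity-concavity, $\Delta_S^s$ is at most the left side with $\bar g_S$ replaced by the empirical mean of $V$. This replacement costs at most $3\beta$. Replacing the empirical mean by the population mean bounds $\Delta^s$. By Lemma 1(a), it costs at most $3(n^{-1/2}+4\epsilon)$ more. ∎

This proof uses the gradient bound of Assumption 2 only on $\mathcal X$.

### A.3 Proofs on Applications: Upper Bounds

Let $u$ be uniform on the unit sphere and $\zeta$ uniform on $B_1$. For a random vector, write $\mathrm{Var}$ for the sum of its coordinate variances. We use the standard facts
$$\mathbb EZ[\phi](w)=\mathbb E\nabla\phi(w+\mu\zeta),\qquad\mathrm{Var}\,Z[\phi](w)\le\frac{2d}K\,\mathbb E\|\nabla\phi(w+\mu u)\|^2.\tag{A.2}$$
The first is from [11]. The second follows, as in [28], by applying the spherical Poincaré inequality with constant $1/(d-1)$ to the odd function $\delta(u)=\phi(w+\mu u)-\phi(w-\mu u)$.

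Suppose also that $\phi$ is $\Lambda$-Lipschitz on $w+B_\mu$. Concentration on the sphere gives $\mathbb E\delta(u)^4\lesssim\mu^4\Lambda^4/d^2$ [16, 24]. Any $D$ coordinates of $u$ form a vector whose norm has fourth moment at most $3D^2/d^2$. By Cauchy–Schwarz,
$$\text{any $D$ coordinates of } Z[\phi](w)\text{ have total variance }\lesssim D\Lambda^2/K.\tag{A.3}$$

**Proof of Theorem 3.** The estimator $Z[\phi]$ is linear in $\phi$. Apply (A.2) to the loss and to differences of its translates. This shows that $g$ and $g^\circ$ satisfy (4.1) with $A=4(1+d/K)$. When the two estimators use the same directions, it also gives
$$\mathbb E_\omega\|g(x;z)-g^\circ(x';z)\|^2\le A(\|x-x'\|+\mu)^2.\tag{A.4}$$

Define
$$f_1=\mathbb Ef(w+\mu\zeta_1,v),\qquad f_2=\mathbb Ef(w,v+\mu\zeta_2),\qquad f^\circ=\mathbb Ef(w+\mu\zeta_1,v+\mu\zeta_2),$$
where we suppress $z$. All three functions are convex-concave. Jensen's inequality and smoothness give $f_1-f\in[0,\mu^2/2]$, $f-f_2\in[0,\mu^2/2]$ and $|f^\circ-f|\le\mu^2/2$. The mean fields are $\bar g=(\nabla_wf_1,-\nabla_vf_2)$ and $\bar g^\circ=(\nabla_wf^\circ,-\nabla_vf^\circ)$. Hence both satisfy
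$$\langle\bar g(x),x-x'\rangle\ge f(w,v')-f(w',v)-\mu^2.\tag{A.5}$$
Together with (A.1), this gives $\Delta_S^s\le6/H+\mu^2$ for both methods.

The remaining claims are trivial for $H>n$, so assume $H\le n$. Apply Theorem 2 to the loss $f^\circ$, with $\beta=\bar\rho=0$. Since $|f^\circ-f|\le\mu^2/2$, this proves the claims for shared smoothing.

Now run both methods with the same indices and directions, and call their iterates $x_t$ and $x_t^\circ$. Adding two copies of (A.5) gives
$$\langle\bar g(x)-\bar g^\circ(x'),x-x'\rangle\ge-2\mu^2.$$
With (A.4), the quantity $r_t^2=\mathbb E\|x_t-x_t^\circ\|^2$ obeys
$$r_{t+1}^2\le(1+2A\eta^2)r_t^2+4\eta\mu^2+2A\eta^2\mu^2 .$$
Thus $\mathbb E\|\bar x-\bar x^\circ\|^2\lesssim\mu^2H$. The stability bound follows from the triangle inequality. The strong risk bound follows because $F$ is 1-Lipschitz, and the weak risk bound follows from Lemma 1(b). ∎

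**Proof of Theorem 6.** Clipping is a projection, so (4.1) holds with $A=1$. If $G(z)\le\tau$, then $g=V$ is monotone. Otherwise $g$ is still 1-Lipschitz. We can therefore take $\rho(z)=\mathbb I[G(z)>\tau]$. Then $\bar\rho\le\tau^{-2}$ and $\beta\le\mathbb E[G\,\mathbb I[G>\tau]]\le1/\tau$.

Frozen clipping multiplies $V(\cdot;z)$ by a constant in $[0,1]$. It has $\rho=0$ and the same bound on $\beta$. Apply Theorem 2 in both cases. ∎

### A.4 Proofs on Applications: Lower Bounds

Both constructions have three parts. A *recorder* gives a tiny push in a direction that encodes the training set. An *amplifier* uses the bias to magnify the push. A *test* vanishes in that direction on the training examples and is positive on fresh ones.

We define each loss through a rescaling $f(x;z)=m^2\hat f(x/m;z)$. Running an algorithm on $f$ is the same as running it on $\hat f$ with the same step size, balls of radius $1/m$, smoothing radius $\hat\mu=\mu/m$ and clipping level $\hat\tau=\tau/m$. Risks are multiplied by $m^2$. If $\hat f(\cdot;z)$ is $\frac18$-smooth, then so is $f(\cdot;z)$, and
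$$\|\nabla f(x;z)\|\le m\|\nabla\hat f(0;z)\|+0.4\quad\text{on }B_2\times B_2.\tag{A.6}$$

We write $\hat F=\mathbb E_z\hat f$ and $\psi(\mathbf b)=\frac12(\|\mathbf b\|-1)_+^2$. The function $\psi$ is convex and 1-smooth, and $\nabla^2\psi\succeq\frac12I$ where $\|\mathbf b\|\ge2$.

#### A.4.1 The recorder

Fix a unit vector $e_J$ for each $J\subseteq[2n]$, and let $\nu=1/(20n)$. For $\mathbf a\in\mathbb R^{2n}$ define
$$\ell_J(\mathbf a,\mathbf b)=\sum_{j\in J}(a_j-\nu)-\frac\nu{20}\langle e_J,\mathbf b\rangle,\qquad\ell=\max\Big\{\frac14,\ \max_J\ell_J\Big\}.$$
Let $\tilde\ell(x)=\min_{x'}\{\ell(x')+\|x-x'\|^2/(2\nu^2)\}$ be the Moreau envelope of $\ell$. For $j\in[2n]$ put
$$R(\mathbf a,\mathbf b;j)=-a_j+\tfrac12(a_j-2)_+^2+\nu^2\big(\tilde\ell(\mathbf a,\mathbf b)-\tfrac14\big).$$
This function is convex and 2-smooth. It satisfies $R\ge-3$, $R(0;j)=0$ and $\|\nabla R(0;j)\|=1$.

Our sample spaces will contain $[2n]$. Let $J^*$ be the set of elements of $[2n]$ that occur in $S$, so that $|J^*|\le n$. Write $e=e_{J^*}$. Call a run *rich* if both of the following hold:

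- Each $j\in J^*$ is drawn at least $2\nu T$ times at steps $t\le T/5$.
- At least $T/3$ of the draws at steps $t\le2T/5$ lie in $[2n]$.

Each $j\in J^*$ is drawn with probability at least $1/n$ per step. By the Chernoff bound, the first condition fails with probability at most $n\exp(-cT/n)\le0.01$ when $T\ge Cn\log n$.

**Lemma 8.** Consider a rich run and any sequence with $\|\mathbf b_t\|\le2$. Let $\mathbf a_1=0$. Let $\mathbf a_{t+1}=\mathbf a_t-\frac1T\nabla_{\mathbf a}R(\mathbf a_t,\mathbf b_t;j)$ when $j\in[2n]$ is drawn, and $\mathbf a_{t+1}=\mathbf a_t$ otherwise. Then $\|\mathbf a_t\|\le2$, $\|\nabla R(\mathbf a_t,\mathbf b_t;j)\|\le2$, and
$$-\nabla_{\mathbf b}R(\mathbf a_t,\mathbf b_t;j)=s_te,\qquad0\le s_t\le s_*:=\nu^3/20 .$$
Moreover, $s_t=s_*$ for $t>2T/5$.

**Proof.** Every affine piece of $\ell$ is $\sqrt{3n}$-Lipschitz. The gradient $\nabla\tilde\ell(x)$ is a subgradient of $\ell$ at a point within $\nu^2\sqrt{3n}$ of $x$. It is therefore a convex combination of gradients of pieces whose values at $x$ are within $6n\nu^2=0.3\nu$ of the maximum. Call these pieces *active*.

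Let $N_{t,j}$ count the draws of $j$ before step $t$. Since $0\le\partial\tilde\ell/\partial a_j\le1$, induction gives
$$N_{t,j}/T-\nu^2\le a_{t,j}\le N_{t,j}/T.$$
This proves the two norm bounds. Note also that the $\mathbf b$ term of each $\ell_J$ has absolute value at most $0.1\nu$.

For $t\le T/5$, every $\ell_J$ is at most $1/5+0.1\nu$. So only the constant piece is active.

For $t>T/5$, we have $a_{t,j}-\nu\ge0.9\nu$ on $J^*$ and $a_{t,j}-\nu\le-\nu$ off $J^*$. Hence $\ell_J\le\ell_{J^*}-0.7\nu$ for every $J\ne J^*$. Only $\ell_{J^*}$ and the constant piece can be active.

For $t>2T/5$, we have $\ell_{J^*}\ge\frac13-n(\nu+\nu^2)-0.1\nu>\frac14+0.3\nu$. So only $\ell_{J^*}$ is active. ∎

The conclusion at step $t$ does not use later values of $\mathbf b$, so the lemma can be applied inside an induction.

#### A.4.2 Zeroth-order SGDA

**Proof of Theorem 4.** We choose universal constants in this order: $M\ge5$ large, $\alpha$ small, $c_0$ small, and the constant $C$ of the theorem large. Set
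$$m=c_0\min\{\mu,H^{-1/2}\},\qquad\theta=(\alpha H)^{-1/2}\le1,\qquad\gamma=\eta\alpha .$$
Then $1/c_0\le\hat\mu\le1/m$ and $1/m\ge\sqrt H/c_0$.

*Step 1: the problem.* Let $z=j$ be uniform on $[2n]$. Let $(e_J)$ be the standard basis of $\mathbb R^{4^n}$, and let $P_j$ be the orthogonal projection onto $\mathrm{span}\{e_J:j\notin J\}$. Split the variables as
$$w=(\mathbf a,\mathbf b,\mathbf y,\mathbf p),\qquad v=(\mathbf h,\mathbf q,\mathbf p'),\qquad \mathbf b,\mathbf y,\mathbf h,\mathbf q\in\mathbb R^{4^n}.$$
The blocks $\mathbf p,\mathbf p'$ fill the remaining dimensions. We call all other coordinates the *core*.

Let $\sigma$ be a smooth map that is the identity on $B_3$ and zero outside $B_4$. Let $\chi$ be a smooth function with values in $[0,1]$ that is zero on $B_{1/4}$ and one outside $B_{1/2}$. With radial cutoffs, their first two derivatives have universally bounded operator norms. Define
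$$U=\tfrac12\|\mathbf b\|^2+\tfrac12\|\mathbf b-\theta\mathbf y\|^2+\langle\mathbf b,\mathbf h\rangle+M\psi(\mathbf b)-M\psi(\mathbf h),\qquad\Gamma=-4\langle\sigma(\mathbf b),\sigma(\mathbf h)\rangle,$$
$$\phi_j=\frac1HR(\mathbf a,\mathbf b;j)+\alpha\Big[U+\tfrac12\|P_j\mathbf y\|^2+\langle\mathbf q,P_j\mathbf y\rangle\Big],$$
$$\hat f(\cdot;j)=\phi_j+\alpha\Big[\chi(\mathbf p/\hat\mu)\,\Gamma+\tfrac12\|\mathbf p\|^2\Big].$$

The Hessian $\nabla^2_{\mathbf b}\Gamma$ is universally bounded and vanishes for $\|\mathbf b\|<3$. For large $M$ it is therefore dominated by $M\nabla^2\psi(\mathbf b)$. The same holds in $\mathbf h$, so $\hat f$ is concave in $v$.

The $(\mathbf b,\mathbf p)$ and $(\mathbf p,\mathbf p)$ Hessian blocks of $\chi(\mathbf p/\hat\mu)\Gamma$ have norm $O(c_0)$. They are dominated by the Hessian of $\frac12\|\mathbf b\|^2+\frac12\|\mathbf p\|^2$, so $\hat f$ is convex in $w$.

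The smoothness constant is $2/H+O(M\alpha)\le1/8$, and $\|\nabla\hat f(0;j)\|=1/H$. By (A.6), both assumptions hold with $G\equiv1$.

*Step 2: an ideal run.* Consider the unprojected iteration on the core in which the minimizing player descends $\phi_j+\alpha\Gamma$ and the maximizing player ascends $\phi_j$. It uses exact gradients and the same draws as the algorithm. Assume that the run is rich, which has probability at least $0.99$.

We claim that $\mathbf q_t=0$ and $(\mathbf b_t,\mathbf h_t,\theta\mathbf y_t)=(b_te,h_te,y_te)$ with $(b_t,h_t,y_t)\in[0,2]^3$. Suppose this holds at step $t$. Every drawn $j$ lies in $J^*$, so $P_je=0$ and the terms involving $P_j$ have zero gradient. By Lemma 8 and $\gamma\theta^2=1/T$,
$$\begin{aligned}
b_{t+1}&=b_t+\gamma\big[3h_t-2b_t+y_t-M(b_t-1)_+\big]+s_t/T,\\
h_{t+1}&=h_t+\gamma\big[b_t-M(h_t-1)_+\big],\\
y_{t+1}&=y_t+(b_t-y_t)/T .
\end{aligned}\tag{A.7}$$
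For fixed $s_t$, the right side is nondecreasing in each variable, because $\gamma(M+2)\le1/2$. It is nonnegative at $(0,0,0)$. At $(2,2,2)$ each entry is at most 2, because $M\ge5$ and $1/T\le\gamma$. This proves the claim.

For $t>2T/5$, (A.7) gives
$$b_{t+1}\ge(1-(M+2)\gamma)b_t+\gamma\frac{s_*}{\alpha H},\qquad h_{t+1}\ge(1-M\gamma)h_t+\gamma b_t.$$
So $\min\{b_t,h_t\}\gtrsim s_*/(\alpha H)$ after $O(1/\gamma)$ further steps.

Next, suppose $\min\{b_t,h_t\}\ge\xi$ for some $\xi\in[0,1]$. Comparison with the point $(\xi,\xi,0)$ gives $\min\{b_{t+1},h_{t+1}\}\ge(1+\gamma)\xi$. The minimum therefore reaches 1, and stays at least 1, within
$$O\big(\gamma^{-1}\log(n\alpha H)\big)=O\Big(\frac{T\log(n\alpha H)}{\alpha H}\Big)\le\frac T{20}$$
steps after time $2T/5$. Thus $b_t\ge1$ for $t\ge T/2$. The last line of (A.7) then gives $y_t\ge1/5$ for $t\ge3T/4$. We conclude that the ideal average is
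$$\bar{\mathbf y}=Ye,\qquad Y\ge Y_0:=\sqrt{\alpha H}/20\ge4.\tag{A.8}$$

*Step 3: the algorithm follows the ideal run.* Condition on $S$ and on a rich sequence of draws. Consider Zeroth-order SGDA without projection. Stop it at the first time when $\|(\mathbf p_t,\mathbf p_t')\|>\hat\mu/4$ or its core is more than 1 away from the ideal run. If neither happens, stop it at time $T$.

While neither condition holds, each player's iterate has norm at most $5+2\sqrt{\alpha H}+\hat\mu/4\le1/m$. So projection would have no effect, and all query points lie where $\|\nabla\hat f\|\le1/m$. Below, $o(1)$ refers to $d\to\infty$ with $n,H,\mu$ fixed. It is uniform over these states and over admissible $(\eta,T,K)$.

We first compute the means with (A.2). For $\zeta$ uniform on $B_1$, its core part tends to zero and its remaining part has norm tending to one, in probability. With probability $1-o(1)$, the cutoff therefore equals one near $w+\hat\mu\zeta$. The primal estimator has mean
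$$\big(\nabla_{\mathbf a,\mathbf b,\mathbf y}(\phi_j+\alpha\Gamma),\ \alpha\mathbf p\big)+o(1).$$
The dual queries do not perturb $\mathbf p$, so the cutoff is zero at all of them. The dual estimator has mean $(\nabla_{\mathbf h,\mathbf q}\phi_j,\,0)+o(1)$. On the core, these are the fields of the ideal run.

The core has $D=O(4^n)$ coordinates. By (A.3) and admissibility, the accumulated martingale noise in the core has second moment
$$\lesssim\frac{\eta^2TD}{m^2K}\le\frac D{m^2d}=o(1).$$
The accumulated error in the means is $H\cdot o(1)$. The ideal field is 1-Lipschitz, so the discrete Grönwall inequality magnifies these errors by at most $\exp(H)$. By Doob's inequality, the largest core deviation up to and including the stopping time tends to zero in probability.

It remains to control $\mathbf p$ and $\mathbf p'$. The core gradients are bounded by a universal constant along the ideal run, and hence within distance 1 of it. At a random query point, the gradient thus has root mean square at most $C_1+2\alpha\hat\mu+o(1)$, where $C_1$ does not depend on $c_0$. Up to $o(1)$, the mean update contracts $\mathbf p$ and leaves $\mathbf p'$ fixed. By (A.2), each step before stopping increases the conditional expectation of $\|(\mathbf p,\mathbf p')\|^2$ by at most
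$$\eta\, o(1)+\frac{4\eta^2d}K\big(C_1+2\alpha\hat\mu+o(1)\big)^2.$$
Sum over the steps and apply Markov's inequality at the stopping time. The probability that $\|(\mathbf p,\mathbf p')\|>\hat\mu/4$ there is at most
$$64(C_1c_0+2\alpha)^2+o(1)\le0.05.$$

For large $d$, the following *good event* therefore has probability at least $0.9$. The run is rich, no projection is active, and the core stays within distance 1 of the ideal run. On this event, (A.8) gives $\langle\bar{\mathbf y},e\rangle\ge Y_0/2$.

*Step 4: risks and stability.* For every $v$ we have $\hat F(0,v)\le0$. A fresh $j$ lies outside $J^*$ with probability at least $1/2$, and then $P_je=e$. Hence, for every $w$,
$$\hat F(w,0)\ge\frac\alpha4\langle\mathbf y,e\rangle^2-\frac3H .$$
The fixed comparators $w=v=0$ now give
$$\Delta^w\ge m^2\Big(\frac{0.9\,\alpha Y_0^2}{16}-\frac3H\Big)\gtrsim m^2H.$$

For the strong risk, use $w=0$ and the dual comparator with $\mathbf q=e/m$ and all other blocks zero. On the good event, the duality gap is at least
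$$m^2\Big(\frac{\alpha Y_0}{4m}-\frac3H\Big)\gtrsim m\sqrt H.$$
The duality gap is always nonnegative, so $\Delta^s\gtrsim m\sqrt H$.

Finally, fix $i$. With probability at least $1/2-0.2$, we have $z_i'\notin J^*$ and both runs in Definition 2 are good. Their ideal directions are then orthogonal. So their outputs differ by at least $m(Y_0-2)\gtrsim m\sqrt H$.

Since $m\sqrt H=c_0\min\{1,\mu\sqrt H\}$, all three claims follow. ∎

**Proof of Corollary 5.** We need two standard lower bounds. First take $f=\kappa w_1$ with $\kappa=1/(6H)$, where $w_1$ denotes the first coordinate. Let $r_t$ be the $L_2$ norm of the primal iterate. By (A.2),
$$r_{t+1}^2\le(r_t+\eta\kappa)^2+2\eta^2\kappa^2d/K.$$
Thus $r_t\le\kappa H+\sqrt2\kappa\le1/2$, and $\Delta^w\ge\kappa/2\gtrsim1/H$.

Second, take $f=zw_1$, where $z\in\{\pm1\}$ has mean $\pm c/\sqrt n$. For small $c$, the two sample distributions have total variation distance at most $1/2$. Under one of them, any algorithm outputs a first coordinate that is zero or of the wrong sign with probability at least $1/4$. So $\Delta^w\gtrsim n^{-1/2}$.

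For $H\le\sqrt n$ we have $H/n\le1/H$, and Theorems 3 and 4 give the first claim. For the upper bounds in the second claim, take $H=\min\{\sqrt n,\mu^{-1}\}$ and $H=\min\{\sqrt n,\mu^{-2/3}\}$, respectively. For the lower bounds, combine the two bounds above with Theorem 4 when $H\ge C\log n$. For smaller $H$, we already have $1/H\gtrsim1/\log n\ge\mu^{2/3}\ge\mu$. ∎

#### A.4.3 Clipped-SGDA

**Proof of Theorem 7.** We choose small universal constants $\alpha$, $c_1$ and $\lambda$ in this order, and then the constants of the theorem. Set
$$m=1/10,\qquad\hat\tau=10\tau,\qquad q=c_1/\tau^2,\qquad\gamma=\eta\alpha .$$
The hypotheses give $qn\ge qH\ge(c_1/c)\log n$, and we may take $c_1/c$ as large as needed.

*Step 1: the problem.* Choose unit vectors $e_J\in\mathbb R^{O(n)}$ with $|\langle e_J,e_{J'}\rangle|\le1/40$ for $J\ne J'$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound. Let $Q_j=\mathrm{conv}\{\pm2e_J:j\in J\}$.

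There are two *heavy* examples $\mathsf P$ and $\mathsf D$, each with probability $q$. Otherwise the example is *light* and uniform on $[2n]$. The variables are $w=(\mathbf a,\mathbf b,p)$ and $v=(\mathbf h,p')$, where $p,p'$ are scalars. We pad with unused coordinates to a common dimension. Define
$$\begin{aligned}
\hat f(\cdot;j)&=\tfrac1H\big[R(\mathbf a,\mathbf b;j)+\psi(\mathbf b)\big]+\tfrac\alpha2\big[\mathrm{dist}(\mathbf b,Q_j)^2+p^2-p'^2\big],\\
\hat f(\cdot;\mathsf P)&=\alpha\big[\langle\mathbf b,\mathbf h\rangle+2\psi(\mathbf b)-2\psi(\mathbf h)\big]+4\hat\tau p,\\
\hat f(\cdot;\mathsf D)&=\alpha\big[-\langle\mathbf b,\mathbf h\rangle+2\psi(\mathbf b)-2\psi(\mathbf h)\big]+4\hat\tau p'.
\end{aligned}$$
These losses are convex-concave and $\frac18$-smooth. By (A.6), we can take $G=1/2$ on light examples and $G=5\tau$ on heavy ones. Then $\mathbb EG^2\le1/4+50c_1\le1$.

*Step 2: regular sampling.* A *window* is a set of consecutive steps. Let $W=\lceil\lambda/(\gamma q)\rceil$. Then
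$$\lambda\le\gamma qW\le2\lambda,\qquad W/T\le2\lambda/(\alpha qH)\le\lambda.$$
With probability at least $0.9$, the following three properties hold.

1. The run is rich.
2. Every window of length $W'\in[W,2W]$ contains between $\frac34qW'$ and $\frac54qW'$ draws of each heavy type.
3. Every window of length $\lceil2/\gamma\rceil$ contains at most $1/(40\eta\tau)$ heavy draws.

Indeed, since $qn$ is large, each heavy type makes up a fraction in $[0.9q,1.1q]$ of $S$ with probability at least $0.99$. Condition on such an $S$ and apply Chernoff bounds.

For property 1, the first richness condition was checked in A.4.1. The second holds with high probability because $q$ is small. In property 2, each mean is at least $0.9\lambda/\gamma\gtrsim\sqrt T$. In property 3, the mean is at most one sixth of the threshold when $c_1$ is small. This threshold is $\gtrsim T^{1/4}$, because $\eta\tau\le\eta\sqrt H\le T^{-1/4}$. A union bound over at most $T^2$ windows completes the argument. From now on we assume all three properties.

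*Step 3: the trajectory lies on a line.* We show by induction that $\mathbf b_t=b_te$ and $\mathbf h_t=h_te$, with $|b_t|,|h_t|\le2$ and $|p_t|,|p_t'|\le1$. Together with Lemma 8, this keeps the iterates inside the balls of radius 10.

At such a state, light gradients are not clipped. The distance term has zero gradient, because $b_te\in Q_j$ for $j\in J^*$. On $\mathsf P$ only the primal gradient is clipped, and on $\mathsf D$ only the dual gradient is clipped. In both cases the clipping factor is some $\theta_t\in(0,1/4]$.

Let $k(b)=(1-1/|b|)_+$, with $k(0)=0$, so that $\nabla\psi(be)=k(b)be$. The updates are
$$\begin{array}{lll}
\mathsf P:& b\leftarrow b-\gamma\theta_t\big(h+2k(b)b\big),& h\leftarrow h+\gamma\big(b-2k(h)h\big),\\[2pt]
\mathsf D:& b\leftarrow b+\gamma\big(h-2k(b)b\big),& h\leftarrow h-\gamma\theta_t\big(b+2k(h)h\big),\\[2pt]
\text{light}:& b\leftarrow b+\big(s_t-k(b)b\big)/T,& h\leftarrow h .
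\end{array}\tag{A.9}$$
Each update is nondecreasing in its own variable and points weakly inward when that variable is $\pm2$. So $[-2,2]^2$ is preserved.

A heavy step moves $p$ or $p'$ by at most $10\eta\tau$, and a light step multiplies both by $1-\gamma$. By property 3, a window of length $\lceil2/\gamma\rceil$ has at least $1/\gamma$ light steps. It therefore at least halves the previous magnitude and adds at most $1/4$. Hence $|p_t|,|p_t'|\le3/4$ throughout, which completes the induction.

*Step 4: amplification.* Write (A.9) for $X_t=(b_t,h_t)^\top$ as
$$X_{t+1}=(I+N_t)X_t+\sigma_t(1,0)^\top.$$
Here $\sigma_t=s_t/T$ on light steps and $\sigma_t=0$ otherwise. The matrices $N_t$ are evaluated along the realized trajectory. Their diagonal entries are the terms containing $k$.

Over a window with length in $[W,2W]$, property 2 gives $\sum_t\|N_t\|=O(\lambda)$. So the product of the factors $I+N_t$ equals $I+\sum_tN_t+O(\lambda^2)$. Each off-diagonal entry of $\sum_tN_t$ is at least $\lambda(\frac34-\frac14\cdot\frac54)=\frac7{16}\lambda$. For small $\lambda$, the product therefore has these properties:

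- Both off-diagonal entries are at least $\lambda/3$.
- Both diagonal entries are at least $1/2$.
- A diagonal entry is at least $1-\lambda/12$ if its coordinate stays in $[-1,1]$ during the window.

Any product of at least $W$ consecutive factors splits into such windows, so all its entries are positive.

Expand $X_t$ as the sum of the propagated inputs $\sigma_u(1,0)^\top$ for $u<t$. Let $Y_t$ be the part with $u<t-W$. Then $Y_t\ge0$ entrywise, and
$$\|X_t-Y_t\|\le2Ws_*/T\le0.01.$$
Also, $Y_{t+W}$ is a window product applied to $Y_t$, plus the nonnegative contributions of the inputs at steps $t-W,\dots,t-1$.

Let $\xi_t$ be the smaller entry of $Y_t$. If an entry of $Y_t$ exceeds $1/2$, the same entry of $Y_{t+W}$ is at least $1/4$. Otherwise that coordinate of $X$ stays in $[-1,1]$ during the window, since it moves by only $O(\lambda)$. The new entry is then at least $(1-\lambda/12+\lambda/3)\xi_t$. In both cases,
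$$\xi_{t+W}\ge\min\{1/4,\ (1+\lambda/4)\xi_t\}.\tag{A.10}$$

If $t-W>2T/5$, at least $W/2$ of the new inputs equal $s_*/T$. Each is propagated through a window with length in $[W,2W]$. Hence
$$\xi_{t+W}\ge\frac{\lambda Ws_*}{6T}\gtrsim\frac1{n^3qH}.$$
By (A.10), $\xi_t$ reaches $1/4$, and stays at least $1/4$, within
$$O\big(W\log(nqH)\big)=O\Big(\frac{T\log(nqH)}{qH}\Big)\le\frac T{20}$$
steps after time $2T/5$. So $b_t\ge0.24$ for $t\ge T/2$, and $b_t\ge-0.01$ at all times. The output satisfies $\bar{\mathbf b}=\bar be$ with $\bar b\ge1/10$.

*Step 5: the risk.* For all $w,v$ in the balls of radius 10,
$$\hat F(w,0)-\hat F(0,v)\ge\frac\alpha2\cdot\frac{1-2q}{2n}\sum_{j=1}^{2n}\mathrm{dist}(\mathbf b,Q_j)^2-\frac3H-80q\hat\tau .$$
If $j\notin J^*$, every point of $Q_j$ has inner product at most $1/20$ with $e$. On the event of Step 2, we therefore have $\mathrm{dist}(\bar{\mathbf b},Q_j)\ge1/20$ for at least $n$ values of $j$. Also $80q\hat\tau\le800c_1$. The fixed comparators $w=v=0$ give
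$$\Delta^w\ge m^2\Big(0.9\cdot\frac\alpha{2400}-\frac3H-800c_1\Big).$$
This is at least a positive universal constant, since $c_1$ and $1/H$ are small compared with $\alpha$. ∎
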